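\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bE{\mathbb E}\def\bP{\mathbb P}\def\bR{\mathbb R}
\def\cT{\mathcal T}\def\cJ{\mathcal J}\def\cH{\mathcal H}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cN{\mathcal N}
\def\MI{\mathsf I}\def\Id{\mathrm{Id}}\def\one{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{Recursive Confidence Regions without the Previous Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

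\begin{document}
\maketitle

\begin{abstract}
A recursive confidence region for the parameter of a Markov chain is normally updated from the last two observations. We determine what is lost when the update sees only the current one. The chain is stationary, has a positive transition density and satisfies standard regularity conditions. The state of the recursion starts from a bounded density and grows subexponentially. The loss is then governed by the exponential rate $r$ at which the updates contract volume in the state space. We prove a lower bound, valid for almost every parameter, on the asymptotic expected volume of confidence regions of any shape. Its constant is the value of an information problem for a single transition. For $r>0$ and sufficiently smooth models, randomized recursions with ellipsoidal regions come arbitrarily close to the bound. For the Gaussian autoregression with known correlation $\rho$ and unknown mean and variance, the optimal area exceeds that of the maximum likelihood ellipse by the factor $\sqrt{(e^{2r}+\rho^2)/(e^{2r}-\rho^2)}$, and exponential smoothing attains it.

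\medskip\noindent
\textsc{Keywords:} recursive confidence regions; statistical inference for Markov chains; stochastic approximation; volume contraction; Fisher information.

\noindent\textsc{MSC2020:} 62M05, 62F25, 62F12, 62L20, 94A17.
\end{abstract}

\section{Introduction}

Let $Z$ be a Markov chain whose transition kernel depends on an unknown parameter $\theta\in\bR^d$. Bielecki, Chen and Cialenco \cite{BCC} constructed confidence ellipsoids $\cT_n$ that are updated as the data arrive, for use in adaptive robust control \cite{BCCCJ}. They summarize their construction by the relation
\begin{equation}\label{eq:tau}
\cT_n=\tau(\cT_{n-1},Z_n).
\end{equation}
Their algorithm, however, also reads $Z_{n-1}$, because the score of a Markov chain is a function of a transition. So do efficient score-based recursive estimators (cf.\ \cite{Sharia}). We ask how small a confidence region can be if the update really sees only $Z_n$. Any finite number of auxiliary state variables is allowed.

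One can of course copy $Z_n$ into the state. But overwriting a coordinate collapses the state space, whereas a stochastic approximation step is close to the identity and hardly changes volume. Exponential smoothers lie between these extremes. We place a recursion on this scale by its \emph{contraction rate} $r$, the long-run average of minus the logarithm of its Jacobian. For smooth injective updates this is minus the sum of the Lyapunov exponents. Our results concern recursions that start from a bounded density and grow subexponentially, under the regularity assumptions of Section~\ref{sec:pre}.

\begin{itemize}
\item For almost every $\theta$, regions of any shape produced at rate $r$ need an expected volume of at least $(\det I(\theta)/D_\theta(r))^{1/2}$ times that of the efficient ellipsoid, in the sense of the upper limit (Theorem~\ref{th:lower}). Here $I$ is the Fisher information, and $D_\theta(r)$ is defined by an optimization over one transition of the chain.
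\item For $r>0$, under an additional smoothness assumption, this constant cannot be improved (Theorem~\ref{th:upper}).
\item For the Gaussian autoregression, which is the main example of \cite{BCC}, we compute $D_\theta(r)$ by means of a sharp entropy inequality. An exponential smoother turns out to be optimal among all recursions with the same rate. When only the correlation is unknown, confidence sets of guaranteed level based on Lipschitz stochastic approximation with steps $O(1/n)$ have expected length at least of order $(\log n)^{-1/2}$.
\end{itemize}

The closest earlier works compare with ours as follows. Kessler \cite{Kessler} studies estimating functions of a single observation, and Kessler, Schick and Wefelmeyer \cite{KSW} find the efficiency bound when only the stationary law is modelled. They restrict the estimating function or the model, while we allow a general nonlinear state that can carry information from one observation to the next. Bounds for estimation with finite memory \cite{BOS,WWD} count states. For a finite chain, keeping $Z_{n-1}$ multiplies that count only by a constant.

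Still, Sivak, Bell and Crooks \cite{SSBC} showed that the work dissipated by a driven system is bounded below by the information that it holds about its present input and that does not predict the next one. Lemma~\ref{lem:budget} is a version of their inequality. The same conditional mutual information is the rate in the theorem of Wyner and Ziv \cite{WZ}, and auxiliary variables are a standard way to describe Fisher information after compression \cite{HA}. To our knowledge, the exact tradeoff between contraction and the volume of confidence regions, and its Gaussian solution, are new.

Section~\ref{sec:pre} contains the assumptions and definitions. Section~\ref{sec:info} gives two inequalities for the information retained by a recursion. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:ex} treats three examples. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

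Let $\Theta\subset\bR^d$ be a compact hyperrectangle with nonempty interior. The process $Z=\{Z_n,n\ge0\}$ takes values in $\bR$ or in a countable subset of it, and $dz$ denotes Lebesgue or counting measure accordingly. Mutual information is denoted by $\MI$, and logarithms are natural.

\medskip\noindent\textbf{Assumption M.}
(i) Under each $\bP_\theta$, $Z$ is a stationary Markov chain with marginal law $\pi_\theta$ and a jointly measurable transition density $p_\theta(z,z')>0$.
(ii) The law of $(Z_0,Z_1)$ determines $\theta$ and is continuous in $\theta$ in total variation.
(iii) $\MI(Z_0;Z_1)<\infty$ under each $\bP_\theta$.

\begin{itemize}
\item[R1.] The score $\psi_t=\nabla\log p_\theta(Z_{t-1},Z_t)$ exists, $\bE_\theta[\psi_1|Z_0]=0$, and $I(\theta)=\bE_\theta[\psi_1\psi_1^T]$ is finite and positive definite. For interior $\theta$ and $h\in\bR^d$, the log-likelihood ratio of $\theta+h/\sqrt n$ to $\theta$, based on $Z_0,\dots,Z_n$, is
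\[
n^{-1/2}\sum_{t=1}^nh^T\psi_t-\tfrac12h^TI(\theta)h+o_{\bP_\theta}(1).
\]
\item[R2.] The density is twice continuously differentiable in $\theta$, and
\[
\sup_\theta\int\big(|\nabla p_\theta(z,z')|+\|\nabla^2p_\theta(z,z')\|\big)\,dz'\le K(z),
\qquad \sup_\theta\bE_\theta K(Z_0)^2<\infty.
\]
\end{itemize}
Assumption R2 is needed only for the construction.

\begin{definition}\label{def:rec}
A \emph{recursion} is a process $X_n=F_n(X_{n-1},Z_n,\xi_n)$ in $\bR^m$. The maps $F_n$ are Borel, the $\xi_n$ are i.i.d.\ uniform on $[0,1)$, and $X_0$ has a bounded density. The objects $X_0$, $\xi$ and $Z$ are independent, and only the law of $Z$ depends on $\theta$.

A \emph{Jacobian} of $F_n$ is any Borel function $\lambda_n\ge0$ such that
\begin{equation}\label{eq:jac}
\int f(F_n(x,z,\xi))\,\lambda_n(x,z,\xi)\,dx\le\int f(x)\,dx
\qquad\text{for all }z,\ \xi\text{ and }f\ge0.
\end{equation}
Put $C_n=-\sum_{t\le n}\log\lambda_t(X_{t-1},Z_t,\xi_t)$. The recursion has \emph{rate at most $r$ at $\theta$} if, for some choice of Jacobians,
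\begin{equation}\label{eq:rate}
C_n\le rn+o_{\bP_\theta}(n)\qquad\text{and}\qquad\log^+|X_n|=o_{\bP_\theta}(n).
\end{equation}
A \emph{recursive region} is a set $\cT_n\subset\bR^d$ such that $\one\{\vartheta\in\cT_n\}$ is a Borel function of $(\vartheta,X_n,Z_n)$.
\end{definition}

\begin{remark}\label{rem:sa}
(i) If $F_n$ is $C^1$ and at most $k$-to-one in $x$, then $|\det\partial_xF_n|/k$ is a Jacobian. Jacobians multiply under composition.

(ii) Consider the stochastic approximation $X_n=X_{n-1}+\gamma_nH_n(X_{n-1},Z_n)$, where $H_n$ is $L$-Lipschitz in $x$, $0\le\gamma_nL\le1/2$, and $X_0$ and $H_n(0,Z_n)$ have uniformly bounded second moments. Then $(1-\gamma_nL)^m$ is a Jacobian, and both $C_n$ and $\log^+\bE_\theta|X_n|^2$ are $O(1+\sum_{t\le n}\gamma_t)$. The rate is zero if $\gamma_n\to0$.

(iii) The density of $X_0$ may be concentrated on an arbitrarily small ball. Some condition of this kind is necessary: from a known starting point, $x\mapsto x+2^{-n}Z_n$ stores a whole binary sequence with Jacobian one. The map $x\mapsto x+2^nZ_n$ explains the growth condition in the same way. An update that collapses a set of positive volume, by overwriting or by projection, has Jacobian zero there. Our lower bounds do not apply if this occurs with positive probability.
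\end{remark}

We now define the constant in our theorems. Fix $\theta$. An \emph{auxiliary variable} is a random element $U$ of a standard Borel space that is conditionally independent of $Z_1$ given $Z_0$. Let $\cH_U$ be the $L^2$ closure of
\[
\big\{g(U,Z_1)-\bE_\theta[g(U,Z_1)\,|\,U,Z_0]\ :\ g\text{ bounded}\big\},
\]
and let $\hat\psi$ be the coordinatewise projection of $\psi_1$ on $\cH_U$. Put
\[
R_U=\MI(U;Z_0\,|\,Z_1),\qquad J_U=\bE_\theta[\hat\psi\hat\psi^T]\preceq I(\theta).
\]

\begin{definition}
For $r\ge0$, let $\cJ_\theta(r)$ be the set of limits of sequences $J_{U_k}$ with $\limsup_kR_{U_k}\le r$, and let
\[
D_\theta(r)=\max\{\det J:J\in\cJ_\theta(r)\}.
\]
\end{definition}

If one of two auxiliary variables is selected by an independent coin, and the coin is included in $U$, then both $R_U$ and $J_U$ are averaged. We call this \emph{time sharing}. Thus $\cJ_\theta(r)$ is convex. It is also compact, and it equals $\bigcap_{r'>r}\cJ_\theta(r')$.

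\section{Information retained by a recursion}\label{sec:info}

In this section $\theta$ is fixed and omitted from the notation.

\subsection{The entropy budget}

Call $Y_t=G_t(Y_{t-1},Z_t,\xi_t)$ an \emph{incompressible process} if it takes values in $\bR^{m+1}\cup\{\dagger\}$, the state $\dagger$ is absorbing, and
\[
\vol\{y:G_t(y,z,\xi)\in B\}\le\vol(B)\qquad\text{for all Borel }B\subset\bR^{m+1}.
\]
Here $Z$ is stationary, $Y_0$ is conditionally independent of $Z$ given $Z_0$, and $\xi$ is independent of $(Y_0,Z)$. Let $\cF_t$ be generated by $Y_0$ and by $Z$ and $\xi$ up to time $t$. Each $Y_t$ is an auxiliary variable for the transition $(Z_t,Z_{t+1})$.

Every recursion has an incompressible \emph{lift}
\begin{equation}\label{eq:lift}
Y_t=(X_t,\zeta e^{C_t}),
\end{equation}
where $\zeta$ is an independent uniform variable on $[0,1]$ and $Y_t=\dagger$ if $C_t=\infty$. Indeed, the update divides the last coordinate by $\lambda_t$, so incompressibility follows from \eqref{eq:jac} and Fubini's theorem.

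\begin{lemma}\label{lem:budget}
Let $Y$ be incompressible, and suppose that the law of $Y_0$ given $Z_0$ has density at most $b$ on $\bR^{m+1}$. Let $T$ be the last time $t\le n$ with $Y_t\ne\dagger$. For any probability densities $f_0,\dots,f_n$,
\[
\sum_{t=0}^{n-1}R_{Y_t}\le\bE\Big[\log\frac b{f_T(Y_T)};\ Y_0\ne\dagger\Big]+\log(n+2).
\]
\end{lemma}

\begin{proof}
Put $\tilde Y_t=(T\wedge t,Y_{T\wedge t})$. If $Y_0=\dagger$, put instead $\tilde Y_t=(-1,y_*)$ for all $t$, with $y_*$ independent and uniform on a cube of volume $1/b$. Denote the density of $y_*$ by $f_{-1}$. The updates of $\tilde Y$ are incompressible for the product of counting and Lebesgue measure, and $\tilde Y_t$ determines $Y_t$.

Let $a_t$ and $a_t'$ be the conditional densities of $\tilde Y_t$ given $Z_t$ and given $Z_{t+1}$, respectively, evaluated along the process. Let $v(t,y)=f_t(y)/(n+2)$, which is a probability density. Then
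\[
\frac b{v(\tilde Y_n)}\ \ge\ \frac{a_0}{v(\tilde Y_n)}
=\frac{a_n}{v(\tilde Y_n)}\prod_{t=0}^{n-1}\frac{a_t}{a_t'}\cdot\frac{a_t'}{a_{t+1}} .
\]
The reciprocal of each fraction on the right has mean at most one. For $a_t'/a_{t+1}$ this follows from incompressibility, after conditioning on $(Z_{t+1},\xi_{t+1})$. The other fractions are likelihood ratios. Hence the logarithm of each fraction has an integrable negative part and a nonnegative mean. It remains to note that $\bE\log(a_t/a_t')=\MI(\tilde Y_t;Z_t|Z_{t+1})\ge R_{Y_t}$.
\end{proof}

\subsection{The information inequality}

\begin{lemma}\label{lem:info}
Let $Y$ be incompressible, let $A\succeq0$, and let $\phi$ be a bounded $\bR^d$-valued function of $(Y_n,Z_n)$. With $\Delta=n^{-1/2}\sum_{t=1}^n\psi_t$,
\[
2\bE[\phi^TA\Delta]-\bE[\phi^TA\phi]\le\frac1n\sum_{t=0}^{n-1}\tr(AJ_{Y_t}).
\]
\end{lemma}

\begin{proof}
Because the update does not read $Z_{t-1}$, the variable $g_t=\bE[\phi|\cF_{t-1},Z_t]$ is a function of $(Y_{t-1},Z_t)$ alone. Therefore the coordinates of $d_t=g_t-\bE[g_t|\cF_{t-1}]$ lie in $\cH_{Y_{t-1}}$. If $\hat\psi_t$ is the projection of $\psi_t$ on this space, then
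\[
\frac2{\sqrt n}\bE[\phi^TA\psi_t]=\frac2{\sqrt n}\bE[d_t^TA\hat\psi_t]\le\bE[d_t^TAd_t]+\frac1n\tr(AJ_{Y_{t-1}}).
\]
The $d_t$ are among the increments of a martingale with terminal value $\phi$. So $\sum_t\bE[d_t^TAd_t]\le\bE[\phi^TA\phi]$, and summation finishes the proof.
\end{proof}

\section{The volume of recursive confidence regions}\label{sec:main}

Fix $\alpha\in(0,1)$. Let $\kappa$ be the $(1-\alpha)$-quantile of $\chi^2_d$, and let $\omega$ be the volume of the ball of radius $\sqrt\kappa$ in $\bR^d$. The usual ellipsoid around an efficient estimator has volume asymptotic to $n^{-d/2}\omega/\sqrt{\det I(\theta)}$. We require coverage of the parameter itself, rather than of a consistent surrogate as in \cite{BCC}.

\begin{theorem}\label{th:lower}
Assume M and R1. Let $r\ge0$, and let $\cT_n$ be recursive regions. For Lebesgue almost every $\theta$ at which the recursion has rate at most $r$ and $\liminf_n\bP_\theta(\theta\in\cT_n)\ge1-\alpha$,
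\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}n^{d/2}\,\bE_\theta\vol(\cT_n)\ \ge\ \frac\omega{\sqrt{D_\theta(r)}} .
\end{equation}
The right side is infinite if $D_\theta(r)=0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The lemmas of Section~\ref{sec:info} bound a Fisher information, which by itself does not give a sharp bound on volume. We therefore apply them conditionally, on many blocks of time. This compares the recursion with an experiment whose likelihood has a Gaussian shape and whose random information obeys the budget with probability close to one.

\begin{theorem}\label{th:upper}
Assume M, R1 and R2, and let $r>0$. The function $\theta\mapsto D_\theta(r)$ is positive and lower semicontinuous. For every continuous $D'$ with $0<D'(\theta)<D_\theta(r)$ on $\Theta$, there are a recursion in $\bR^{d^2+d+2}$ and recursive ellipsoids $\cT_n$ such that, at every $\theta\in\Theta$, the rate is at most $r$ and
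\[
\lim_{n\to\infty}\bP_\theta(\theta\in\cT_n)=1-\alpha,\qquad
\limsup_{n\to\infty}n^{d/2}\,\bE_\theta\vol(\cT_n)\le\frac\omega{\sqrt{D'(\theta)}} .
\]
\end{theorem}

See Appendix~\ref{app:upper} for the proof. By lower semicontinuity, $D_\theta(r)$ is the pointwise increasing limit of admissible functions $D'$. Thus the constant in \eqref{eq:lower} is sharp.

\section{Examples}\label{sec:ex}

The first two examples concern the stationary Gaussian autoregression
\begin{equation}\label{eq:ar}
Z_n-\mu=\rho(Z_{n-1}-\mu)+s\epsilon_n,\qquad s^2=\sigma^2(1-\rho^2),
\end{equation}
with i.i.d.\ standard normal $\epsilon_n$. The parameter $\theta$ is a smooth coordinate system for those of $\mu,\sigma^2,\rho$ that are unknown, and $\sigma^2>0$ and $|\rho|<1$ on $\Theta$. Assumptions M, R1 and R2 hold, with $K(z)$ a multiple of $1+z^2$. The next result is proved in Appendix~\ref{app:gauss}.

\begin{proposition}\label{prop:gauss}
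In model \eqref{eq:ar}, let $\rho\ne0$ and $v=s^2\nabla_\theta(\rho/s^2)$. Every auxiliary variable satisfies
\[
J_U\preceq I(\theta)-\frac{vv^T}{e^{2R_U}+\rho^2}.
\]
For each value of $R_U$ in $[0,\infty)$, equality holds for some $U$ that is jointly Gaussian with $Z_0$. Consequently,
\[
\frac{D_\theta(r)}{\det I(\theta)}=1-\frac{v^TI(\theta)^{-1}v}{e^{2r}+\rho^2}.
\]
\end{proposition}

\begin{example}[Unknown mean and variance]
In the coordinates $(\mu,\log s^2,\rho)$ we have $v=(0,-\rho,1)^T$, and $I$ is diagonal with last two entries $1/2$ and $1/(1-\rho^2)$. So the bound \eqref{eq:lower} exceeds the efficient volume by the factor
\begin{equation}\label{eq:factors}
\sqrt{\frac{e^{2r}+\rho^2}{e^{2r}-\rho^2}}\quad\text{if $\rho$ is known},\qquad
\sqrt{\frac{e^{2r}+\rho^2}{e^{2r}-1}}\quad\text{if $\rho$ is unknown}.
\end{equation}
The first case is the main example of \cite{BCC}. For $\rho=0.9$ and $r=0$ the factor exceeds $3$.

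Both factors are attained exactly. For $r>0$ put $a=e^{-r}$ and
\[
W_n=aW_{n-1}+Z_n,\qquad S_n=S_{n-1}+(Z_n,\ Z_n^2,\ W_{n-1}Z_n).
\]
For fixed $Z_n$ this is an affine bijection of $\bR^4$ with determinant $a$. With superscripts denoting the coordinates of $S_n$, set
\[
\hat\mu=\frac{S_n^{(1)}}n,\quad \hat\sigma^2=\frac{S_n^{(2)}}n-\hat\mu^2,\quad
\hat c=\frac{S_n^{(3)}}n-\frac{\hat\mu^2}{1-a},\quad \hat\rho=\frac{\hat c}{\hat\sigma^2+a\hat c}.
\]
These estimators are location equivariant or invariant up to $O_\bP(1/n)$, so we may take $\mu=0$. Then $\hat\rho=\sum W_{t-1}Z_t/\sum W_tZ_t+O_\bP(1/n)$. In stationarity,
\[
\bE[W_tZ_t]=\frac{\sigma^2}{1-a\rho},\qquad \bE W_t^2=\frac{\sigma^2(1+a\rho)}{(1-a^2)(1-a\rho)}.
\]
Up to $o_\bP(n^{-1/2})$, the errors of $\hat\mu,\hat\sigma^2,\hat\rho$ are thus the averages of the martingale differences
\[
\frac{s\epsilon_t}{1-\rho},\qquad\frac{2\rho sZ_{t-1}\epsilon_t+s^2(\epsilon_t^2-1)}{1-\rho^2},\qquad
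\frac{s(1-a\rho)}{\sigma^2}W_{t-1}\epsilon_t .
\]
Hence $\hat\mu$ is efficient and asymptotically independent of $(\hat\sigma^2,\hat\rho)$. This pair is asymptotically normal with covariance
\[
\Sigma=\begin{pmatrix}2\sigma^4\frac{1+\rho^2}{1-\rho^2}&2\rho\sigma^2\\[2pt]
2\rho\sigma^2&(1-\rho^2)\frac{1-a^2\rho^2}{1-a^2}\end{pmatrix},\qquad
\det\Sigma=2\sigma^4(1-\rho^2)\frac{1+a^2\rho^2}{1-a^2}.
\]
The efficient covariance corresponds to $a=0$, so the plug-in ellipsoid attains the second factor in \eqref{eq:factors}. If $\rho$ is known, the estimator $\hat\sigma^2-2\rho\hat\sigma^2(\hat\rho-\rho)/\Sigma_{22}$ has asymptotic variance $2\sigma^4(1+a^2\rho^2)/(1-a^2\rho^2)$, which gives the first factor. For known $\rho$ and $r=0$, use $\hat\mu$ and $\hat\sigma^2$ alone.
\end{example}

\begin{example}[Unknown correlation, finite sample]
Let $\mu=0$, $\sigma=1$ and $\theta=\artanh\rho$, so that $v=I=1+\rho^2$. For $\rho\neq0$, Proposition~\ref{prop:gauss} gives
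\begin{equation}\label{eq:2R}
J_U\le\frac{(1+\rho^2)(e^{2R_U}-1)}{e^{2R_U}+\rho^2}\le2\tanh R_U\le2R_U .
\end{equation}
Fix $n$. Suppose that the density of $X_0$ is at most $b$ and that, for all $\theta\in\Theta$, we have $C_n\le C$ almost surely, $\bE_\theta|X_n|^2\le M$ and $\bP_\theta(\theta\in\cT_n)\ge1-\alpha$. Put
\[
B=C+\log b+\tfrac m2\log(2\pi eM/m)+\log(n+2).
\]
Then, for every $\theta$ at distance at least $\sqrt{2/B}$ from $\partial\Theta$,
\begin{equation}\label{eq:finite}
\bE_\theta\vol(\cT_n)\ge(1-\alpha)^2\sqrt{2/B}.
\end{equation}
To see this, apply Lemma~\ref{lem:budget} to the lift, with $f_n$ the product of the $\cN(0,(M/m)\Id)$ density and the uniform density on $[0,e^C]$. It gives $\sum_tR_{Y_t}\le B$. Let $E$ be an event determined by $(X_n,Z_n)$. Then $\frac d{d\theta}\bP_\theta(E)=\bE_\theta[(\one_E-\frac12)\sum_t\psi_t]$. By \eqref{eq:2R} and Lemma~\ref{lem:info}, applied to multiples of $\one_E-\frac12$, this derivative is at most $\sqrt{B/2}$ in absolute value. Following Pratt \cite{Pratt}, we obtain \eqref{eq:finite} from
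\[
\bE_\theta\vol(\cT_n)=\int\bP_\theta(\vartheta\in\cT_n)\,d\vartheta
\ge\int\big(1-\alpha-\sqrt{B/2}\,|\vartheta-\theta|\big)_+d\vartheta .
\]
For the schemes of Remark~\ref{rem:sa}(ii), $B=O(\log n+\sum_{t\le n}\gamma_t)$. Steps $\gamma_n=O(1/n)$ therefore force an expected length of order at least $(\log n)^{-1/2}$, in any fixed state dimension.
\end{example}

\begin{example}[A two-state chain]
Let $Z_n=\pm1$ and $p_\rho(z,z')=(1+\rho zz')/2$, so that $I=1/(1-\rho^2)$. The space $\cH_U$ consists of the variables $c(U)(Z_1-\rho Z_0)$ with $c(U)\in L^2$. With $x_U=\bE[Z_0|U]^2$, direct calculation gives
\[
J_U=I\,\bE x_U,\qquad R_U=\bE\,\Psi(x_U),\qquad \Psi(x)=\sum_{k\ge1}\frac{(1-\rho^{2k})x^k}{2k(2k-1)} .
\]
The function $\Psi$ is increasing and convex, and $x_U$ is constant when $U$ is the output of a binary symmetric channel. Thus $D_\rho(r)=I\,\Psi^{-1}(r)$ for $r\le\Psi(1)$. The loss disappears exactly when $r$ reaches $\Psi(1)$, which is the entropy rate of the chain.
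\end{example}

\appendix
\section{Appendix}

\subsection{Facts used}\label{app:facts}

A chain with a positive transition density and an invariant law $\pi$ satisfies $\int\|P^t(z,\cdot)-\pi\|_{TV}\,\pi(dz)\to0$ \cite[Theorem~4]{RR}. Thus events separated by a growing gap are asymptotically independent, uniformly in the events, and the ergodic theorem holds along arithmetic progressions.

Normalized sums of stationary ergodic square integrable martingale differences are asymptotically normal. The limit is unchanged by conditioning on a fixed event of positive probability \cite[Chapter~3]{HH}.

Finally, let $\mathsf F(t)$ be the location Fisher information of $Y+B_t$, where $Y\in L^2$ and $B$ is an independent Brownian motion. For $t>0$, the differential entropy of $Y+B_t$ has derivative $\mathsf F(t)/2$ (de Bruijn's identity). Also, $\mathsf F(t+t')\le c^2\mathsf F(t)+(1-c)^2/t'$ for $t'>0$ and $c\in[0,1]$ (Stam's inequality). See \cite{Stam}.

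\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\textbf{Step 1: a local Bayes problem.}
For rational $v$ and positive integers $i,n_0$, consider the Borel set of $\theta$ such that
\[
\bP_\theta(\theta\in\cT_n)\ge1-\alpha-1/i\quad\text{and}\quad n^{d/2}\bE_\theta\vol(\cT_n)\le v\qquad\text{for all }n\ge n_0 .
\]
Discard $\partial\Theta$, and discard the null set of points that belong to one of these sets without being a Lebesgue density point of it. Fix a remaining $\theta$ that satisfies the hypotheses, and write $\bP=\bP_\theta$. We may assume that the left side of \eqref{eq:lower} is finite. Fix a rational $v$ above it and a number $D>D_\theta(r)$. It suffices to prove $v\ge\omega/\sqrt D$.

Choose $r'>r$ and $\varepsilon>0$ such that $\det(J+\varepsilon\Id)<D$ on $\cJ_\theta(r')$. Let $J_*$ maximize this determinant, and put $A=(J_*+\varepsilon\Id)^{-1}$. First order optimality gives $\tr(AJ)\le d-\varepsilon\tr A$ on $\cJ_\theta(r')$. The function $x\mapsto\sup\{\tr(AJ_U):R_U\le x\}$ is nonnegative, nondecreasing and concave. Its supporting line at $r'$ provides $a_0,a_1\ge0$ with
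\begin{equation}\label{eq:line}
\tr(AJ_U)\le a_0+a_1R_U\quad\text{for all }U,\qquad a_0+a_1r\le d-\varepsilon\tr A .
\end{equation}

Let $w$ and $\varphi$ be the densities of $\cN(0,(2/\varepsilon)\Id)$ and $\cN(0,\Id)$, and put $\tau=\sqrt D\,(2\pi)^{-d/2}e^{-\kappa/2}$. For a fixed ball $Q_0$ and a large integer $N$, define
\[
\mathcal S=Q_0\cap\sqrt n(\cT_n-\theta),\qquad V(h)=\one\{h\in\mathcal S\}-\tau\vol(\mathcal S),
\]
\[
Q=\{|h|\le N^{1/30}\},\qquad\langle f,g\rangle=\int_Qfgw\,dh,\qquad
\mathcal P=\int_Q\bE_{\theta+h/\sqrt n}[V(h)]\,w(h)\,dh .
\]
We let first $n\to\infty$ and then $N\to\infty$. The symbols $o$ and $o_\bP$ refer to the first limit. A term is \emph{negligible} if it tends to zero in probability in the iterated limit.

By the choice of $\theta$, $\liminf\mathcal P\ge(1-\alpha)\int_{Q_0}w-\tau v$. We will prove
\begin{equation}\label{eq:goal}
\limsup\mathcal P\le\mathcal P_*:=\int\big(\varphi-\tau/\sqrt D\big)_+\,dh=1-\alpha-\tau\omega/\sqrt D .
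\end{equation}
Letting $Q_0\uparrow\bR^d$ then gives the theorem.

\medskip\noindent\textbf{Step 2: the budget along a path.}
Let $Y$ be the lift \eqref{eq:lift}. By \eqref{eq:rate}, it almost surely avoids $\dagger$. Let $f_t$ be the density of $Y_t$, and put $e_t=-n^{-1}\log f_t(Y_t)$. Since $f_t\le\sup f_0$, we have $e_t\ge-O(1/n)$. For each $\delta>0$, with probability tending to one $Y_n$ lies in a deterministic set of volume $e^{(r+\delta)n}$. This gives the first part of
\begin{equation}\label{eq:levels}
e_n\le r+o_\bP(1),\qquad\max_{t<t'\le n}(e_t-e_{t'})\le o_\bP(1).
\end{equation}
For the second part, let $k$ be the transition density with respect to $\pi$. For $t<t'$ we have the following inequality, of the type of an integral fluctuation theorem \cite{Seifert}:
\[
\bE\,\frac{f_{t'}(Y_{t'})}{f_t(Y_t)\,k(Z_t,Z_{t+1})}\le1 .
\]
Indeed, division by $k$ makes the later inputs independent of $Y_t$. Division by $f_t$ replaces the law of $Y_t$ by a part of Lebesgue measure. For fixed inputs, the remaining integral is at most one by incompressibility. By M(iii), $\log^+k(Z_0,Z_1)$ is integrable, so $\max_{t<n}\log^+k(Z_t,Z_{t+1})=o_\bP(n)$. Markov's inequality at level $n^3$ and a union bound complete the proof of \eqref{eq:levels}.

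\medskip\noindent\textbf{Step 3: a coarser experiment with nearly the same payoff.}
Put $t_j=\lfloor jn/N\rfloor$, $s_j=t_{j-1}+\lfloor\sqrt n\rfloor$, and
\[
\Delta_j^0=\frac1{\sqrt{t_j-s_j}}\sum_{s_j<t\le t_j}\psi_t,\quad
\Delta_j^1=\Delta_j^0\one\{|\Delta_j^0|\le N^{1/8}\},\quad
\Delta_j=\Delta_j^1-\bE[\Delta_j^1|\cF_{t_{j-1}}].
\]
By Appendix~\ref{app:facts}, the conditional law of $\Delta_j^0$ given $\cF_{t_{j-1}}$ converges in probability to $\cN(0,I)$. Therefore
\begin{equation}\label{eq:delta}
\Delta_j=\Delta_j^1+o_\bP(1),\qquad\bE[\Delta_j\Delta_j^T|\cF_{t_{j-1}}]\preceq I+o_\bP(1).
\end{equation}
For $h\in Q$ and any vectors with $|x_j|\le2N^{1/8}$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\log\prod_{j=1}^N\Big(1+\frac{h^Tx_j}{\sqrt N}\Big)=\frac1{\sqrt N}\sum_jh^Tx_j-\frac1{2N}\sum_j(h^Tx_j)^2+O(N^{-1/40}).
\end{equation}
Let $\ell_j(h)=1+h^T\Delta_j/\sqrt N$ and $L=\prod_j\ell_j$. For fixed $h$, R1 and \eqref{eq:taylor} show that $L(h)$ differs negligibly from the likelihood ratio of $\theta+h/\sqrt n$ to $\theta$. Both have mean one, and so does their lognormal limit. The difference therefore tends to zero in $L^1$, and $\mathcal P-\bE\langle V,L\rangle$ is negligible.

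Define $V_N=V$ and $V_{j-1}(h)=\bE[V_j(h)\ell_j(h)|\cF_{t_{j-1}}]$ for $h\in Q$. These are uniformly bounded, and $V_j$ is a function of $h$ and $(Y_{t_j},Z_{t_j})$. Let $c_j$ be $e_{t_j}\wedge(r+1)$ rounded down to a multiple of $N^{-2}$. Put $\eta=N^{-1/2}$ and
\[
E_j=\Big\{\max_{s_j\le t\le t_j}e_t>c_{j-1}+\eta\Big\}.
\]
Let $\cG_0=\sigma(c_0)$. Let $\cG_j$ be generated by $\cG_{j-1}$, $c_j$, $E_j$ and rounded values of $\langle V_j,f\rangle$ for the monomials $f$ of degree at most $N$. Choose the rounding so fine that $\langle V_j,f\rangle$ oscillates by at most $N^{-2}$ on each atom, for every polynomial $f$ of degree at most $N$ with $\sup_Q|f|\le2^N$. The number of atoms is bounded independently of $n$. Put
\[
\delta_j=\bE[\Delta_j|\cG_j],\qquad\bar L_j(h)=\prod_{i\le j}\big(1+h^T\delta_i/\sqrt N\big).
\]
The $\delta_j$ are martingale differences for $(\cG_j)$. By the definition of $V_{j-1}$,
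\[
\bE\langle V_{j-1},\bar L_{j-1}\rangle=\bE\langle V_j,\bar L_{j-1}\ell_j\rangle .
\]
Replacing $V_j$ by $\bE[V_j|\cG_j]$ changes the right side by at most $N^{-2}$ and turns it into $\bE\langle V_j,\bar L_j\rangle$. Since $\bE\langle V_0,1\rangle=\bE\langle V,L\rangle$, we conclude that
\begin{equation}\label{eq:coarse}
\mathcal P-\bE\langle V,\bar L_N\rangle\quad\text{is negligible.}
\end{equation}

\medskip\noindent\textbf{Step 4: the information in the coarser experiment.}
Put $u_j=\eta\wedge(c_j-c_{j-1}+2N^{-2})_+$. By \eqref{eq:levels}, with probability $1-o(1)$,
\begin{equation}\label{eq:u}
\max_{t\le t_j}e_t\le c_j+2N^{-2}\ \text{ for all }j,\qquad
\sum_ju_j\le r+\frac4N,\qquad u_j=\eta\ \text{ on }E_j .
\end{equation}
We claim that, for some constants $\epsilon_N\to0$,
\begin{equation}\label{eq:block}
\bE[\delta_j^TA\delta_j\one_{E_j^c}|\cG_{j-1}]\le a_0+a_1N\,\bE[u_j|\cG_{j-1}]+\epsilon_N+o_\bP(1).
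\end{equation}
As the number of atoms is bounded, it is enough to consider an atom $G$ of $\cG_{j-1}$ whose probability is bounded below. Write $c$ for the value of $c_{j-1}$ on $G$, and work under $\bP(\cdot|G)$.

On the time interval $[s_j,t_j]$, send $Y_t$ to $\dagger$ as soon as $e_t>c+\eta$. The updates remain incompressible. The variable $\phi=\delta_j\one_{E_j^c}$ is a function of the final state and $Z_{t_j}$, bounded by $2N^{1/8}$.

To apply the lemmas, we make two changes to the law at time $s_j$. Each has size $o(1)$ in total variation. First, send the state to $\dagger$ if $k(Z_{t_{j-1}},Z_{t_{j-1}+1})>n$. Given $G$, the density of $Y_{t_{j-1}}$ is at most $e^{-nc}/\bP(G)$. By incompressibility, the surviving part of the law of $(Y_{s_j},Z_{s_j})$ therefore has density at most
\[
b=ne^{-nc}/\bP(G)
\]
with respect to $\vol\otimes\pi$. Second, the density $\nu$ of $Z_{s_j}$ with respect to $\pi$ tends to $1$ in $L^1$, by mixing. Multiply the joint law by $\min(1,1/\nu(z))$, and place the missing mass $(1-\nu)_+\pi$ at $\dagger$. Now $Z$ is stationary and the bound $b$ is retained.

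For the modified process, Lemmas~\ref{lem:budget} and~\ref{lem:info} and \eqref{eq:line} give
\[
2\bE[\phi^TA\Delta_j^0]-\bE[\phi^TA\phi]\le a_0+a_1N\,\bE[(e_T-c)_+;\ Y_{s_j}\ne\dagger]+o(1).
\]
Replacing $\Delta_j^0$ by $\Delta_j^1$ costs at most $\epsilon_N+o(1)$, where $\epsilon_N$ is a constant times $N^{1/8}$ times a Gaussian first moment beyond $N^{1/8}$. All variables are then bounded, so we can return to $\bP(\cdot|G)$ and replace $\Delta_j^1$ by $\Delta_j$ at cost $o(1)$. There $\bE[\phi^TA\Delta_j|G]=\bE[\phi^TA\phi|G]$, and $(e_T-c)_+\le u_j$ whenever \eqref{eq:u} holds. This proves \eqref{eq:block}.

Now average \eqref{eq:block} over $j$. Each of the sums $N^{-1}\sum_j\delta_j^TA\delta_j\one_{E_j^c}$ and $\sum_ju_j$ differs from its compensator by a martingale with variance $O(N^{-1/2})+o(1)$. For the first sum this follows from $|\delta_j|\le2N^{1/8}$, and for the second from $u_j^2\le\eta u_j$ and \eqref{eq:u}. Moreover, when \eqref{eq:u} holds, only $O(\sqrt N)$ of the events $E_j$ occur, so $N^{-1}\sum_j|\delta_j|^2\one_{E_j}=O(N^{-1/4})$.

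Thus $\bar J=N^{-1}\sum_j\delta_j\delta_j^T$ satisfies $\tr(A\bar J)\le a_0+a_1r$ up to a negligible term. By \eqref{eq:line}, with probability tending to one, $\tr\big(A(\bar J+\frac\varepsilon2\Id)\big)\le d$. On this event the inequality of arithmetic and geometric means yields
\begin{equation}\label{eq:det}
\det\big(\bar J+\tfrac\varepsilon2\Id\big)\le\det A^{-1}<D .
\end{equation}

\medskip\noindent\textbf{Step 5: conclusion.}
Let $W=N^{-1/2}\sum_j\delta_j$ and $\Lambda(h)=\exp(h^TW-\frac12h^T\bar Jh)$. We have $\bE|W|^2\le\tr I$ and $\bE\bar L_N(h)=1$. Also, $\limsup_n\bE\bar L_N(h)^2\le e^{h^TIh}$ by \eqref{eq:delta}. Hence $\langle1,\bar L_N\rangle$ has mean at most one and is uniformly integrable in the iterated limit.

The $L^1(dh)$ distance between $w\bar L_N\one_Q$ and $w\Lambda$ is negligible. On $Q$ this follows from \eqref{eq:taylor}, and off $Q$ from $\Lambda\le e^{h^TW}$ and the tightness of $W$. The function $w\Lambda$ is a multiple of a Gaussian density $g$ with precision matrix $\bar J+\frac\varepsilon2\Id$. When \eqref{eq:det} holds, a linear change of variables gives
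\[
\int Vg\,dh=\int_{\mathcal S}(g-\tau)\,dh\le\int(g-\tau)_+\,dh\le\mathcal P_* .
\]
Therefore $\langle V,\bar L_N\rangle\le\mathcal P_*\langle1,\bar L_N\rangle$ up to a negligible term. Taking expectations and using \eqref{eq:coarse}, we obtain \eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\textbf{Step 1: local designs.}
Fix $\theta_0\in\Theta$. By time sharing with a constant, there is $U$ with $R_U<r$ and $\det J_U>D'(\theta_0)$ at $\theta_0$. For a bounded $\bR^d$-valued $g$, let $\bar g_\theta(u,z)=\int g(u,z')p_\theta(z,z')\,dz'$. Keeping the kernel $q$ of $U$ given $Z_0$ fixed, put
\[
\Gamma(\theta)=\bE_\theta[\nabla\bar g_\theta(U,Z_0)],\quad
\Omega(\theta)=\bE_\theta\Cov\big(g(U,Z_1)|U,Z_0\big),\quad\Sigma=\Gamma^{-1}\Omega\,\Gamma^{-T}.
\]
Note that $\Gamma=\bE_\theta[(g-\bar g_\theta)\psi_1^T]$. If $g-\bar g_{\theta_0}$ is close to $\hat\psi$ in $L^2$, then $\Gamma(\theta_0)$ and $\Omega(\theta_0)$ are close to $J_U$, so $\det\Sigma(\theta_0)^{-1}>D'(\theta_0)$.

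We may choose $g$ to depend on $U$ only through a finite partition. Replacing $U$ by that partition does not increase $R_U$. After mixing $q$ slightly with a uniform law, we may also assume that $q(u|z)$ is bounded below. So then is $q'(u|z')=\bP_{\theta_0}(U=u|Z_1=z')$. Put
\[
c(\theta)=\bE_\theta\log\frac{q(U|Z_0)}{q'(U|Z_1)} .
\]
This is at least the value of $R_U$ under $\bP_\theta$, with equality at $\theta_0$.

By M(ii) and R2, the functions $c,\Gamma,\Omega$ are continuous. Thus $c<r$ and $\det\Sigma^{-1}>D'$ on a small closed ball around $\theta_0$ in $\Theta$. Since $\Sigma^{-1}\preceq J_U$, the same argument proves that $D_\theta(r)$ is lower semicontinuous. It is positive because $J_{Z_0}=I$, so that a fine finite partition of $Z_0$, time shared with a constant, has $R_U<r$ and $\det J_U>0$.

Step 4 imposes one more upper bound on the radius, depending only on the design at $\theta_0$. Choose finitely many such balls $B_i$ whose concentric thirds cover $\Theta$.

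\medskip\noindent\textbf{Step 2: choosing a design.}
A coordinate $y\in[0,1)$ records a bit $\beta$ by the map $y\mapsto(y+\beta)/2$, which has Jacobian $1/2$. All recorded bits can be read from $y$.

Enumerate the pairs $(A_l,A_l')$, $l\ge1$, of intervals with rational endpoints. At every odd multiple $t$ of $2^lM$ record $\one\{Z_t\in A_l\}$, and at the next step record $\one\{Z_{t+1}\in A_l'\}$. This contributes $(\log2)/M$ to the rate. Choose the integer $M$ so that $c+(\log2)/M<r$ on each ball.

The recorded frequencies converge almost surely to $\bP_\theta(Z_0\in A_l,Z_1\in A_l')$. By M(ii) and compactness, a minimum distance estimator $\tilde\theta_n\in\Theta$ based on them is strongly consistent. Keep the current index $i_n$ while $\tilde\theta_n$ stays in the concentric two thirds of its ball. Otherwise switch to a ball whose concentric third contains $\tilde\theta_n$. Then $i_n$ is a function of $(n,y_n)$, and almost surely it is eventually equal to some $i_\infty$ with $\theta\in B_{i_\infty}$. Below, $q,q',g$ belong to the current index.

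\medskip\noindent\textbf{Step 3: carrying the auxiliary variable.}
Divide $[0,1)$ into equal intervals labelled by the values of $U$. For a positive probability vector $p$, let $\Phi_p$ be the increasing piecewise linear bijection of $[0,1)$ that gives interval $u$ the length $p(u)$. Define
\[
x_n=\Phi_{q(\cdot|Z_n)}^{-1}(\xi_n'),\qquad\xi_n'=\Phi_{q'(\cdot|Z_n)}(x_{n-1})+\xi_n\pmod1,
\]
and let $U_n$ be the label of $x_n$. This map is modelled on posterior matching \cite{SF}. The $\xi_n'$ are i.i.d.\ uniform and independent of $Z$, so $U_n$ is a fresh draw from $q(\cdot|Z_n)$. The map $x_{n-1}\mapsto x_n$ is a bijection. Except at switching times, its derivative is $q'(U_{n-1}|Z_n)/q(U_n|Z_n)$. The ergodic theorem, applied to each of the finitely many designs driven by $(Z,\xi')$, shows that this coordinate contributes $c(\theta)$ to the rate.

\medskip\noindent\textbf{Step 4: estimation.}
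As in \cite{BCC}, we accumulate an estimating function together with its derivative. Let
\begin{align*}
\Gamma_n&=\Gamma_{n-1}+\nabla\bar g_{\vartheta_n}(U_n,Z_n),\\
S_n&=S_{n-1}+g(U_{n-1},Z_n)-\bar g_{\vartheta_n}(U_n,Z_n)+\nabla\bar g_{\vartheta_n}(U_n,Z_n)\,\vartheta_n ,
\end{align*}
and let $\hat\theta_n=\Gamma_n^{-1}S_n$, or $0$ if $\Gamma_n$ is singular. The point $\vartheta_n$ is constant for $2^k\le n<2^{k+1}$. It is the projection of $\hat\theta_{2^k-1}$ on the current ball, rounded to a $2^{-k}$-net of that ball, and it is recorded in $y$ with $O(k)$ bits. These bits do not affect the rate.

The state is $(y,x,\Gamma_n,S_n)$, started uniformly on the unit cube. One update is a composition of maps, each of which changes one group of coordinates with the others held fixed. The maps that change $\Gamma_n$ and $S_n$ are translations. Since the state grows at most linearly, the recursion has rate at most $r$.

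By R2 and Taylor's formula, almost surely on $\{i_\infty=i\}$,
\begin{equation}\label{eq:exp}
S_n-\Gamma_n\theta=M_n+O\Big(\sum_{t\le n}K(Z_t)|\vartheta_t-\theta|^2\Big)+O(1).
\end{equation}
Here $M_n$ is the sum of the bounded stationary martingale differences $g(U_{t-1},Z_t)-\bar g_\theta(U_{t-1},Z_{t-1})$ of design $i$. The constant in the first $O$ is deterministic. Azuma's inequality gives $M_n=O(n^{2/3})$ almost surely.

Let $\varrho$ be the diameter of $B_i$. Eventually $\Gamma_n/n$ is within a constant multiple of $\varrho$ of $\Gamma(\theta)$, so for small $\varrho$ its inverse is eventually bounded by a deterministic constant. Hence $\varepsilon_k=|\vartheta_{2^k}-\theta|$ satisfies
\[
\varepsilon_k\le C'2^{-k/3}+C\varrho\sum_{l<k}2^{l-k}\varepsilon_l ,
\]
where $C'$ is finite and random, and $C$ depends only on the design and on R2. We require $C\varrho\le1/2$. Since $\frac12\sum_{l\ge1}2^{-2l/3}<1$, induction gives $\varepsilon_k=O(2^{-k/3})$.

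The remainder in \eqref{eq:exp} is therefore $O(n^{1/3})$, and $\Gamma_n/n\to\Gamma(\theta)$. Conditionally on $\{i_\infty=i\}$, we get $\sqrt n(\hat\theta_n-\theta)\Rightarrow\cN(0,\Sigma_i(\theta))$. The ellipsoids
\[
\cT_n=\big\{\vartheta:n(\hat\theta_n-\vartheta)^T\Sigma_{i_n}(\tilde\theta_n)^{-1}(\hat\theta_n-\vartheta)<\kappa\big\}
\]
thus have asymptotic coverage $1-\alpha$. Finally, $n^{d/2}\vol(\cT_n)\le\omega\,D'(\tilde\theta_n)^{-1/2}$, and bounded convergence completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

We may assume $R_U<\infty$. Standardize the observations so that $\mu=0$ and $s=1$ at the given $\theta$. The $L^2$ closure of the additive functions $f(U,Z_0)+g(U,Z_1)$ is $L^2(U,Z_0)\oplus\cH_U$. Let $\ell$ be the squared distance of $Z_0Z_1$ from this space. The score is orthogonal to $L^2(U,Z_0)$ and equals $vZ_0Z_1$ plus an additive function. Therefore $J_U=I-\ell\,vv^T$.

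Write $Z_1=Y_1$, where $Y_t=\rho Z_0+B_t$ and $B$ is a Brownian motion independent of $(U,Z_0)$. The variable $\chi=(B_1^2-1)/2$ has variance $1/2$, is orthogonal to $L^2(U,Z_0)$, and equals $-\rho Z_0Z_1$ plus an additive function. The squared norm of its projection on $\cH_U$ is thus
\begin{equation}\label{eq:var}
\tfrac12-\rho^2\ell=\sup_{g\text{ bounded}}\Big\{2\bE[g(U,Y_1)\chi]-\bE\Var\big(g(U,Y_1)|U,Z_0\big)\Big\}.
\end{equation}

Let $\mathsf F(t)$ be the location Fisher information of $Y_t$ given $U$, averaged over $U$. Put $u(t)=1/\mathsf F(t)$ and $\bar u=\int_0^1u(t)\,dt$. Note that $t\le u(t)\le\Var Y_t$. For $t<1$ let $g_t(\cdot,y)=\bE\,g(\cdot,y+B_{1-t})$. Gaussian integration by parts shows that
\[
\gamma:=2\bE[g(U,Y_1)\chi]=\bE\,\partial_y^2g_t(U,Y_t)\qquad\text{for all }t<1 .
\]
Integrating by parts against the conditional density of $Y_t$ and using the Cauchy--Schwarz inequality, we get $\gamma^2\le\mathsf F(t)\,\bE(\partial_yg_t(U,Y_t))^2$. By It\^o's isometry,
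\[
\bE\Var\big(g(U,Y_1)|U,Z_0\big)=\int_0^1\bE\big(\partial_yg_t(U,Y_t)\big)^2dt\ge\gamma^2\bar u .
\]
So the supremum in \eqref{eq:var} is at most $\sup_\gamma(\gamma-\gamma^2\bar u)=1/(4\bar u)$.

Next we relate $\bar u$ to $R_U$. With $\mathsf h$ denoting differential entropy, de Bruijn's identity gives, for $0<\delta<1$,
\[
\frac12\int_\delta^1\mathsf F(t)\,dt=\mathsf h(Y_1|U)-\mathsf h(Y_\delta|U)=\mathsf h(Y_1)-\mathsf h(Y_\delta)+\MI(U;Y_\delta|Y_1).
\]
The last term is at most $R_U$ by data processing. Letting $\delta\to0$ yields
\begin{equation}\label{eq:debruijn}
\frac12\int_0^1\frac{dt}{u(t)}\le R_U-\log|\rho| .
\end{equation}

Average Stam's inequality over $U$ and optimize over $c$. This shows that $u(t)-t$ is nondecreasing. Also $\bar u>1/2$, since otherwise $u(t)=t$ almost everywhere, contrary to \eqref{eq:debruijn}. Let $u_0(t)=\bar u-\frac12+t$. Then $u-u_0$ is nondecreasing with integral zero, while $u_0^{-2}$ is decreasing. By convexity and Chebyshev's integral inequality,
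\[
\int_0^1\frac{dt}u\ge\int_0^1\frac{dt}{u_0}-\int_0^1\frac{u-u_0}{u_0^2}\,dt\ge\int_0^1\frac{dt}{u_0}=2\artanh\frac1{2\bar u}.
\]
Combining this with \eqref{eq:var} and \eqref{eq:debruijn} gives
\[
\tfrac12-\rho^2\ell\le\tfrac12\tanh\big(R_U-\log|\rho|\big),\qquad\text{that is,}\qquad\ell\ge\frac1{e^{2R_U}+\rho^2}.
\]

Finally, let $U$ be constant, or equal to $Z_0$ plus independent Gaussian noise. Then $u(t)=\Var(Y_0|U)+t$, and \eqref{eq:debruijn} is an equality. The remaining inequalities are equalities for the optimal multiple of $g=(Y_1-\bE[Y_1|U])^2$, which is an $L^2$ limit of bounded functions. These choices of $U$ realize every value of $R_U$ in $[0,\infty)$.\qed

\end{document}
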